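# Index Coding Networks with Almost No Linear Coding Gain Outside Prescribed Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coding gain of a network is its capacity divided by its routing capacity. We ask whether the gain of linear codes can be confined to a prescribed set of characteristics. We show that it can, in index coding networks where several receivers may demand the same source. With $N$ sources, routing has broadcast rate $N$. For each finite or co-finite set of primes $P$, we construct networks with $N\to\infty$ whose vector linear rate over a finite field is at most $N^{1-c}$ if the characteristic is in $P$, and at least $N-N^{1-c}$ if it is not, where $c=c(P)>0$. We also construct networks that have a non-linear code of rate $\exp(O((\log\log N)^2))$, while vector linear codes over every finite field need rate at least $N-N/\ln N$. Along the way, we determine the exact linear capacities of the two families of characteristic-dependent networks of Peña and Sarria.

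**Subject Classification:** 68P30

## Introduction

Ahlswede, Cai, Li and Yeung showed in 2000 that a network can carry more information when its nodes combine messages than when they only forward them [1]. The size of this advantage is the *coding gain*. The gain available to linear codes can depend on the characteristic of the field, and it can be smaller than the gain of non-linear codes [9].

These effects already occur in index coding [3, 5], where one sender broadcasts to receivers who know some of the $N$ messages. Routing has broadcast rate $N$. We write $\beta$ for the best rate of arbitrary codes and $\beta_{\mathbb F}$ for the best rate of vector linear codes over $\mathbb F$. The corresponding gains are $N/\beta$ and $N/\beta_{\mathbb F}$.

Lubetzky and Stav found instances in which linear codes need rate $N^{1-\varepsilon}$ and a non-linear code has rate $N^{\varepsilon}$ [15]. Their lower bound is $N$ divided by the minimum rank of the complementary graph. That argument extends to vector codes (compare [7]), but it cannot exceed $N/2$ once some receiver has side information. Blasiak, Kleinberg and Lubetzky separated vector linear and non-linear rates by taking lexicographic powers of instances built from the Fano and non-Fano matroids [6]. Other characteristic-dependent instances appear in [19], and exact linear capacities of the Fano and non-Fano networks appear in [10]. Over $\mathbb C$, scaling methods give strong rank bounds for block matrices of prescribed support [11], but these methods do not apply to finite fields.

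In 2019, Peña and Sarria used complementary vector spaces to extend the construction of [6] to finite and co-finite sets of primes $P$ [17]. Their networks are linearly solvable exactly in the characteristics of $P$, and their linear capacity elsewhere tends to $0$. They close by observing that the coding gain tends to infinity. However, their bounds show that the linear gain tends to infinity outside $P$ as well, only more slowly. This suggests a question that, to our knowledge, has not been considered for index coding: *can a wrong choice of characteristic lose essentially all of the coding gain?*

**Organization of the work and contributions.** There are two sections. In section 1, we prove two kinds of characteristic-dependent rank inequalities. The first is a sharp conditional inequality for the configuration of [17]. The second is a quadratic inequality for a subspace of a sum of complementary spaces.

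In section 2, we apply them to index coding over finite fields, allowing several receivers per source. We compute the linear rates of the two base networks of [17] (Theorem 6). We then introduce *threshold products*, which include lexicographic products, and compute their linear rates exactly (Theorem 8). The answer to the question has three parts.

- For every finite or co-finite $P$, there are networks with $\beta_{\mathbb F}\le N^{1-c}$ in the characteristics of $P$ and $\beta_{\mathbb F}\ge N-N^{1-c}$ in all others, where $c=c(P)>0$ (Theorem 12). So the linear gain tends to infinity in $P$ and to $1$ outside $P$.
- There are networks with $\beta\le\exp(O((\log\log N)^2))$ and $\beta_{\mathbb F}\ge N-N/\ln N$ for every finite field (Theorem 13).
- If $P$ is a single prime, the two rates can be $N^{\varepsilon}$ and $N-N^{1-\delta}$, for any $\varepsilon>0$ and a suitable $\delta>0$ (Corollary 14). The form of these bounds cannot be improved, since necessarily $\delta\le\varepsilon$ (Proposition 15).

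## 1. Characteristic-dependent rank inequalities

All vector spaces are finite dimensional. As in [17], we write $\mathrm H(A)=\dim A$, $\mathrm I(A;B)=\dim(A\cap B)$, $A_J=\sum_{j\in J}A_j$ and $[n]=\{1,\dots,n\}$.

**Inequalities guided by the matrix $L_n$.** Fix $n\ge2$. The columns of the matrix $L_n$ of [17] are the unit vectors $A_1,\dots,A_{n+1}$, the all-ones vector $C$, and the vectors $B_i=C-A_i$. Consider the following sets of column labels:
$$\{A_1,\dots,A_{n+1},C\},\qquad\{A_i,B_i,C\},\qquad\{B_i\}\cup\{A_j:j\ne i\}\qquad(i\in[n+1]).\tag{1.1}$$
The collection $\mathcal A_n$ consists of these sets and $\{B_1,\dots,B_{n+1}\}$. The collection $\mathcal B_n$ consists of these sets and $\{B_1,\dots,B_{n+1},C\}$.

Now let the labels denote arbitrary subspaces of a vector space over a field $\mathbb F$. A set of labels is *cyclic* if each of its subspaces lies in the sum of the others.

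**Lemma 1.** *Suppose that the sets (1.1) are cyclic. Put $C_0=C\cap B_{[n+1]}$ and $C_i=C\cap A_{[n+1]-i}$ for $i\in[n+1]$.*

*(i) If $\operatorname{char}\mathbb F\mid n$, then $C_0\le C_1+\dots+C_{n+1}$.*

*(ii) If $\operatorname{char}\mathbb F\nmid n$, then $C=C_0+C_2+\dots+C_{n+1}$.*

*(iii) If $\operatorname{char}\mathbb F\mid n-1$, then $C=C_0+C_3+\dots+C_{n+1}$.*

*Proof.* We use triples $(a_i,b_i,c_i)\in A_i\times B_i\times C$ with $a_i=b_i+c_i$. Since $\{A_i,B_i,C\}$ is cyclic, any single entry can be completed to such a triple.

Suppose we have one triple for each $i$, and that $v=\sum_i a_i$ lies in $C$. Then
$$v-c_i=b_i+\sum_{j\ne i}a_j\in C_i,\qquad w:=\sum_i b_i=v-\sum_i c_i\in C_0,$$
and
$$nv=\sum_{i=1}^{n+1}(v-c_i)-w.\tag{1.2}$$

(i) Given $w\in C_0$, write $w=\sum b_i$ and complete the triples. Then $v=w+\sum c_i\in C$, and (1.2) gives $w=\sum(v-c_i)$.

(ii) Given $u\in C$, complete $c_1=u$ to a triple. Write $-b_1=\sum_{j\ge2}a_j$ and complete the other triples. Then $v=a_1-b_1=u$, so the term $i=1$ of (1.2) vanishes. Divide by $n$.

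(iii) Given $u\in C$, complete $c_2=u$ to a triple. Since $\{B_1,A_2,\dots,A_{n+1}\}$ is cyclic, there are $b_1,a_3,\dots,a_{n+1}$ with $b_1+\sum_{j\ge2}a_j=0$. Complete these to triples. Then $v=a_1-b_1=c_1\in C$. As $n=1$ in $\mathbb F$, equation (1.2) becomes $u=\sum_{i\ge3}(v-c_i)-w$. ∎

**Theorem 2.** *Let all the subspaces $A_i,B_i,C$ have dimension at most $d$. Then*
$$\mathrm H(A_{[n+1]})\le\Big(n+1-\frac1\kappa\Big)d$$
*in each of the following cases.*

*(i) The sets of $\mathcal B_n$ are cyclic, $\operatorname{char}\mathbb F\mid n$, and $\kappa=n+1$.*

*(ii) The sets of $\mathcal A_n$ are cyclic, $\operatorname{char}\mathbb F\nmid n$, and $\kappa=n+1$.*

*(iii) The sets of $\mathcal A_n$ are cyclic, $\operatorname{char}\mathbb F\mid n-1$, and $\kappa=n$.*

*Proof.* The space $Q=A_{[n+1]}$ contains all the given subspaces. Let $T$ be one of the spaces $A_{[n+1]-i}$ or, in cases (ii) and (iii), the space $B_{[n+1]}$. Cyclicity gives $\mathrm H(T)\le nd$ and $T+C=Q$. Hence
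$$\mathrm I(C;T)\le\mathrm H(C)+nd-\mathrm H(Q).$$
By Lemma 1, $C$ is a sum of $\kappa$ such intersections $C\cap T$; in case (i) we use $C_0=C$. Therefore $\mathrm H(C)/\kappa\le\mathrm H(C)+nd-\mathrm H(Q)$. This gives $\mathrm H(Q)\le nd+(1-1/\kappa)\mathrm H(C)$, and $\mathrm H(C)\le d$. ∎

**Inequalities guided by hyperplanes.** Let $p$ be a prime and $X\subseteq\mathbb F_p^r$. For $b\in\mathbb F_p^r$ and $j\in\mathbb F_p$, put
$$X(b,j)=\{x\in X:\langle b,x\rangle=j\}.$$

Let $V=\bigoplus_{x\in X}M_x$ be a non-zero vector space over $\mathbb F$. The complementary spaces $M_x$ may have different dimensions, including zero. A subspace $W$ is *split* if $W=\bigoplus_x(W\cap M_x)$. A subspace $D$ is *balanced* if
$$\mathrm I(D;W)\le\mu\,\mathrm H(W)\quad\text{for every split }W,\qquad\text{where }\mu=\mathrm H(D)/\mathrm H(V).$$

If $\mathbb F$ is algebraically closed and $\operatorname{char}\mathbb F\ne p$, we fix a primitive $p$-th root of unity $\zeta$. We let $g_b$ be the operator that acts on each $M_x$ as multiplication by $\zeta^{\langle b,x\rangle}$. The next proof is the standard uniqueness argument for a maximal destabilizing subobject, which goes back to Harder and Narasimhan [12].

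**Lemma 3.** *Let $\mathbb F$ be algebraically closed with $\operatorname{char}\mathbb F\ne p$, and let $D$ be balanced. Then every subspace $U\le V$, split or not, satisfies*
$$p^{-r}\sum_b\mathrm I(U;g_bD)\le\mu\,\mathrm H(U).$$

*Proof.* Let $\Delta(U)$ be the left side minus the right side. For any subspace $G$ we have $(U\cap G)+(U'\cap G)\le(U+U')\cap G$. It follows that
$$\Delta(U+U')+\Delta(U\cap U')\ge\Delta(U)+\Delta(U').$$
The function $\Delta$ takes finitely many values, and by this inequality the sum of two maximizers is a maximizer. So there is a unique largest maximizer $U^*$.

The operators $g_b$ form a group, so $\Delta(g_bU)=\Delta(U)$. Hence $g_bU^*=U^*$ for all $b$. The projection onto $M_x$ equals $p^{-r}\sum_b\zeta^{-\langle b,x\rangle}g_b$, so $U^*$ is split. Consequently
$$\Delta(U^*)=\mathrm I(U^*;D)-\mu\,\mathrm H(U^*)\le0.\qquad∎$$

**Theorem 4.** *Let $\mathbb F$ be algebraically closed with $\operatorname{char}\mathbb F\ne p$. Every balanced subspace $D\le V$ satisfies*
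$$p^{-r}\sum_{b\in\mathbb F_p^r}\ \sum_{j\in\mathbb F_p}\mathrm I\big(D;M_{X(b,j)}\big)\le\frac{\mathrm H(D)^2}{\mathrm H(V)}.$$

*Proof.* The operator $g_b$ is a scalar on $M_{X(b,j)}$. So $D\cap g_bD$ contains the direct sum over $j$ of the spaces $D\cap M_{X(b,j)}$. Apply Lemma 3 with $U=D$. ∎

*Remark 5.* The inequality fails in characteristic $p$. Take $X=\mathbb F_p^r$ and $V=\mathbb F^X$, and let $D$ consist of the polynomial functions of degree at most $p-1$. The largest split maximizer of $\mathrm I(D;W)-\mu\mathrm H(W)$ is translation invariant, so it is $0$ or $V$. Thus $D$ is balanced. Since $D$ contains the indicator of every $X(b,j)$, the left side is at least $1$. The right side tends to $0$ as $r\to\infty$.

## 2. Network Coding

An *index coding network* is a pair $\mathcal N=(S,E)$, where $S$ is a finite set of sources and $E$ is a set of receivers. A receiver is a pair $(s,Y)$ with $Y\subseteq S-s$. It demands the message of $s$ and knows the messages of $Y$.

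In a code, each message has $d$ symbols from a finite alphabet. An intermediate node broadcasts $\ell$ symbols, from which every receiver must recover its demand. The *broadcast rate* $\beta(\mathcal N)$ is the infimum of $\ell/d$. Restricting to linear codes over $\mathbb F$, with $d$ arbitrary, defines $\beta_{\mathbb F}(\mathcal N)$. We put
$$\rho_{\mathbb F}(\mathcal N)=\beta_{\mathbb F}(\mathcal N)/|S|\in[0,1].$$
If every source is demanded, routing has rate $|S|$, and the linear coding gain is $1/\rho_{\mathbb F}$.

Following [17], $\mathcal N[m]$ denotes the network with $m$ parallel intermediate nodes. Its linear capacity is $m/\beta_{\mathbb F}(\mathcal N)$. It is linearly solvable over $\mathbb F$ exactly when $\mathcal N$ has a linear code over $\mathbb F$ with $\ell=md$.

**From codes to subspaces.** Let $V=\bigoplus_{s\in S}M_s$. We say that a subspace $D\le V$ *solves* $\mathcal N$ if
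$$M_s\le D+M_Y\qquad\text{for all }(s,Y)\in E.\tag{2.1}$$
Regard $M_s$ as the space of linear forms in the message of $s$, and $D$ as the span of the forms that are broadcast. Then $\beta_{\mathbb F}$ is the infimum of $\mathrm H(D)/d$ over solutions in which every $M_s$ has dimension $d$. A solution is *scalar* if $d=1$.

For a finite field $\mathbb F$ we have $\beta_{\mathbb F}=\beta_{\overline{\mathbb F}}$. One inequality follows by extending scalars. For the other, a solution over $\overline{\mathbb F}$ is defined over a finite extension of $\mathbb F$, and restricting scalars multiplies $\mathrm H(D)$ and $d$ by the same number. So we may compute rates over the algebraic closure.

**Index coding from $L_n$.** The network $\mathcal N_{\mathcal A_n}$ of [17] has the $2n+3$ labels as sources. It has a receiver $(s,Z-s)$ for each $Z\in\mathcal A_n$ and $s\in Z$. The network $\mathcal N_{\mathcal B_n}$ is defined in the same way from $\mathcal B_n$. In the unfavorable characteristics, [17] places their linear rates between $n+2+\Theta(n^{-2})$ and $n+3$.

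**Theorem 6.** *Let $n\ge2$ and let $\mathbb F$ be a finite field of characteristic $q$. The linear rates are as follows.*

| | $q$ divides $n$ | $q$ divides $n-1$ | all other $q$ |
|---|---|---|---|
| $\beta_{\mathbb F}(\mathcal N_{\mathcal A_n})$ | $n+2$ | $n+2+\frac1n$ | $n+2+\frac1{n+1}$ |
| $\beta_{\mathbb F}(\mathcal N_{\mathcal B_n})$ | $n+2+\frac1{n+1}$ | $n+2$ | $n+2$ |

*The entries $n+2$, which are due to [17], are attained by scalar codes over $\mathbb F$.*

*Proof.* Let $D$ be a solution with message dimension $d$, and assign to each label $s$ the image of $M_s$ in $V/D$. By (2.1), the sets of the relevant collection are cyclic. In particular $V/D=A_{[n+1]}$, so
$$\mathrm H(D)=(2n+3)d-\mathrm H(A_{[n+1]}).$$
All the lower bounds follow from $\mathrm H(A_{[n+1]})\le(n+1)d$ and Theorem 2.

For the upper bounds, take $M_s=\mathbb F^d$, and write $s(u)$ for the vector $u$ placed in $M_s$. Choose a space $R$ and linear maps $\psi,\theta_0,\dots,\theta_{n+1}:R\to\mathbb F^d$ with
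$$n\psi=\theta_0+\theta_1+\dots+\theta_{n+1}.\tag{2.2}$$
Put $\varphi_i=\psi-\theta_i$ for $i\in[n+1]$. Let $D$ be spanned by the vectors
$$A_i(u)-B_i(u)-C(u),\qquad\sum_iA_i(\varphi_iv)-C(\psi v)\qquad(u\in\mathbb F^d,\ v\in R).$$
Then $\mathrm H(D)\le(n+1)d+\dim R$. Subtracting vectors of the first kind from those of the second, we see that $D$ contains
$$B_l(\varphi_lv)+\sum_{i\ne l}A_i(\varphi_iv)-C(\theta_lv)\quad(l\in[n+1]),\qquad\sum_iB_i(\varphi_iv)+C(\theta_0v).$$

The receivers arising from a set $Z$ are satisfied when $D\cap M_Z$ projects onto $M_s$ for each $s\in Z$. Consider the condition
$$(*_l)\qquad\varphi_i(\ker\theta_l)=\mathbb F^d\quad\text{for all }i\in[n+1].$$
Suppose that $(*_l)$ holds for all $l\in[n+1]$. Then $\psi$ is onto, since it agrees with $\varphi_1$ on $\ker\theta_1$. The displayed vectors therefore satisfy all the receivers arising from (1.1). If in addition $(*_0)$ holds, then $D$ solves $\mathcal N_{\mathcal A_n}$. If instead $\theta_0$ is onto, then $D$ solves $\mathcal N_{\mathcal B_n}$.

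For the entries $n+2$, take $d=1$, $R=\mathbb F$, $\psi=1$, $\theta_0=n$ and $\theta_1=\dots=\theta_{n+1}=0$.

For the other entries, we work over $\overline{\mathbb F}$ and take $\dim R=d+1$. The rate is then at most $n+2+1/d$. We use maps of the form $\theta_l(v)=\lambda_l(v)u_l$, where $\lambda_l$ is a linear form and $u_l$ is a vector.

*The network $\mathcal N_{\mathcal B_n}$ when $q\mid n$.* Take $d=n+1$, a basis $u_1,\dots,u_{n+1}$, and independent forms $\lambda_1,\dots,\lambda_{n+1}$. The map $\theta_0=-\sum_{l\ge1}\theta_l$ is onto, and (2.2) holds for every $\psi$. For each $i,l\in[n+1]$, the determinant of $\psi-\theta_i$ on $\ker\lambda_l$ is a non-zero polynomial in the entries of $\psi$. Choose $\psi$ so that none of these determinants vanishes.

*The network $\mathcal N_{\mathcal A_n}$ when $q\nmid n$.* Take $d=n$ if $q\mid n-1$, and $d=n+1$ otherwise. Let all of $\theta_0,\dots,\theta_{n+1}$ have the above form, and define $\psi$ by (2.2). Then
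$$n\varphi_i=(1-n)\theta_i+\sum_{h\ne i}\theta_h.$$
Fix $i\in[n+1]$ and $0\le l\le n+1$. At least $d$ of the maps $\theta_h$ with $h\ne l$ have a non-zero coefficient in this expression. Select $d$ of them. Let their vectors $u_h$ be a basis, and set all the other vectors $u_h$ to zero. Let their forms $\lambda_h$, together with $\lambda_l$, be a basis of $R^*$. For this choice the map $v\mapsto(\varphi_iv,\lambda_lv)$ is bijective.

So for each $i$ and $l$, the determinant of this map is a non-zero polynomial in the $u_h$ and $\lambda_h$. A choice at which none of these determinants vanishes gives $(*_0),\dots,(*_{n+1})$. ∎

**Threshold products.** Lexicographic powers drive every normalized rate $\rho<1$ to $0$. We need an operation that drives small values to $0$ and large values to $1$. The model is the amplification of probabilities by reliability polynomials, due to Moore and Shannon [16].

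**Definition 7.** Let $\mathcal N_i=(S_i,E_i)$ for $i\in[k]$, and let $j\ge0$ be an integer. The *threshold product* $\mathcal T_j(\mathcal N_1,\dots,\mathcal N_k)$ has source set $S_1\times\dots\times S_k$. It has one receiver for each choice of

- a source $s=(s_1,\dots,s_k)$,
- a set $J\subseteq[k]$ with $|J|=j$, and
- a receiver $(s_i,Y_i)\in E_i$ for each $i\in J$.

This receiver demands $s$. It knows a source $u\ne s$ exactly when the first index $i$ with $u_i\ne s_i$ satisfies $i\in J$ and $u_i\in Y_i$.

For $j=k$ this is the lexicographic product $\mathcal N_1\bullet\dots\bullet\mathcal N_k$. For that product, sub-multiplicativity of rates is in [6, 17], and multiplicativity of the non-linear rate of graphs is in [4].

**Theorem 8.** *Let $\mathbb F$ be a finite field. Let $\xi_1,\dots,\xi_k$ be independent $\{0,1\}$-valued random variables with $\Pr[\xi_i=1]=\rho_{\mathbb F}(\mathcal N_i)$. Then*
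$$\rho_{\mathbb F}\big(\mathcal T_j(\mathcal N_1,\dots,\mathcal N_k)\big)=\Pr[\xi_1+\dots+\xi_k\ge j].$$
*If the linear rate of each factor is attained by a scalar code over $\mathbb F$, then so is that of the product.*

*Proof.* For the upper bound we use the tensor construction familiar from Reed–Muller codes. Let $D_i\le V_i$ solve $\mathcal N_i$ with message dimension $d_i$. Put $V=\bigotimes_iV_i$, with summands $M_s=\bigotimes_iM_{s_i}$. Choose complements $V_i=D_i\oplus D_i'$. Let $D$ be the direct sum of those products of the spaces $D_i$ and $D_i'$ that have at least $j$ factors $D_i$. Then $\mathrm H(D)/\mathrm H(V)$ is the stated probability, with $\mathrm H(D_i)/\mathrm H(V_i)$ in place of $\rho_{\mathbb F}(\mathcal N_i)$.

Fix a receiver as in Definition 7 and a tensor $\bigotimes m_i\in M_s$. For $i\in J$, choose $v_i\in D_i\cap(m_i+M_{Y_i})$. For $i\notin J$, put $v_i=m_i$. Then $\bigotimes v_i$ lies in $D$, and its component at $s$ is $\bigotimes m_i$. Its other non-zero components are at sources that the receiver knows. Thus $D$ is a solution. Taking infima gives the upper bound, and the statement on scalar codes will follow from the matching lower bound.

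For the lower bound we work over $\overline{\mathbb F}$ and use induction on $k$. If $j=0$, every source has a receiver that knows nothing, so $\rho_{\mathbb F}=1$. If $j>k$, there are no receivers, so $\rho_{\mathbb F}=0$. These cases cover $k=0$, where the product has one source.

Let $1\le j\le k$, and put
$$T=S_2\times\dots\times S_k,\qquad\mathcal K_0=\mathcal T_j(\mathcal N_2,\dots,\mathcal N_k),\qquad\mathcal K_1=\mathcal T_{j-1}(\mathcal N_2,\dots,\mathcal N_k).$$
Let $D$ solve the product with message dimension $d$. Write $V_s=M_{\{s\}\times T}$ for $s\in S_1$, and $\ell_i=\lceil d\,\beta_{\mathbb F}(\mathcal K_i)\rceil$ for $i=0,1$. By the induction hypothesis, $\ell_0\le\ell_1$.

The receivers with $1\notin J$ are the pairs $((s,u),\{s\}\times Z)$, where $(u,Z)$ is a receiver of $\mathcal K_0$. Hence $D\cap V_s$ solves $\mathcal K_0$. So it contains a subspace $K_s$ of dimension $\ell_0$.

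The receivers with $1\in J$ are the pairs $((s,u),(Y\times T)\cup(\{s\}\times Z))$, where $(s,Y)\in E_1$ and $(u,Z)$ is a receiver of $\mathcal K_1$. Hence
$$G_{s,Y}=V_s\cap(D+V_Y)$$
solves $\mathcal K_1$. So it has dimension at least $\ell_1$, and it contains $K_s$.

The field is infinite, and there are finitely many sets $Y$. Therefore there is a linear map $f_s:V_s\to\overline{\mathbb F}^{\,\ell_1-\ell_0}$ that vanishes on $K_s$ and is onto on every $G_{s,Y}$. Put $f=\bigoplus_sf_s$. Since $G_{s,Y}\le D+V_Y$, the space $f(D)$ solves $\mathcal N_1$ with message dimension $\ell_1-\ell_0$. The kernel of $f$ on $D$ contains $\bigoplus_sK_s$. With $\rho=\rho_{\mathbb F}(\mathcal N_1)$, we obtain
$$\mathrm H(D)\ge|S_1|\ell_0+|S_1|\rho\,(\ell_1-\ell_0)=|S_1|\big((1-\rho)\ell_0+\rho\,\ell_1\big).$$
Dividing by $\mathrm H(V)=d\,|S_1|\,|T|$ gives
$$\mathrm H(D)/\mathrm H(V)\ge(1-\rho)\,\rho_{\mathbb F}(\mathcal K_0)+\rho\,\rho_{\mathbb F}(\mathcal K_1).$$
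By the induction hypothesis and conditioning on $\xi_1$, the right side is the required probability. ∎

**Index coding from affine subspaces.** For $X\subseteq\mathbb F_p^r$ and $t\ge0$, let $\mathcal F_t(X)$ be the following network with source set $X$. For each $x\in X$ and $b_1,\dots,b_t\in\mathbb F_p^r$, one receiver demands $x$ and knows
$$Y=\{y\in X-x:\ \langle b_i,y\rangle=\langle b_i,x\rangle\text{ for all }i\in[t]\}.$$

**Theorem 9.** *Let $|X|=N\ge1$ and let $\mathbb F$ be a finite field.*

*(i) If $\operatorname{char}\mathbb F=p$, then $\mathcal F_t(X)$ has a scalar code of length at most $\binom{r+(p-1)t}{r}$.*

*(ii) If $\operatorname{char}\mathbb F\ne p$, then $\beta_{\mathbb F}(\mathcal F_t(X))\ge N^{1-2^{-t}}\ge N-2^{-t}N\ln N$.*

*Proof.* (i) Let $D\le\mathbb F^X$ consist of the polynomial functions of degree at most $(p-1)t$. It contains the function $y\mapsto\prod_i(1-\langle b_i,y-x\rangle^{p-1})$, which is the indicator of $Y\cup\{x\}$. So (2.1) holds. Counting monomials bounds $\mathrm H(D)$.

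(ii) Work over $\overline{\mathbb F}$. We prove the following claim by induction on $t$. The recursion has the same form as that in Szemerédi's cube lemma.

*Claim. Let $X'\subseteq X$ and $V=\bigoplus_{x\in X'}M_x$, with summands of arbitrary dimensions. If $D\le V$ solves $\mathcal F_t(X')$, then $\mathrm H(D)\ge N^{-2^{-t}}\mathrm H(V)$.*

We may assume $V\ne0$. For $t=0$, the space $D$ projects onto each $M_x$, so $\mathrm H(D)\ge\mathrm H(V)/N$.

Let $t\ge1$. Among the split subspaces $W\ne V$, choose one that minimizes
$$\mu=\frac{\mathrm H((D+W)/W)}{\mathrm H(V/W)}.$$
Since $W=0$ is allowed, $\mu\le\mathrm H(D)/\mathrm H(V)$. Put $M_x'=M_x/(W\cap M_x)$, $V'=V/W=\bigoplus M_x'$ and $D'=(D+W)/W$. Condition (2.1) passes to this quotient, so $D'$ solves $\mathcal F_t(X')$.

By the minimality of $\mu$, every split $W'\le V'$ satisfies
$$\mathrm H(D')-\mathrm I(D';W')\ge\mu\big(\mathrm H(V')-\mathrm H(W')\big).$$
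As $\mathrm H(D')=\mu\,\mathrm H(V')$, this says that $D'$ is balanced.

Every receiver of $\mathcal F_{t-1}(X'(b,j))$ is a receiver of $\mathcal F_t(X')$, as we see by taking $b_t=b$. Its demand and its side information lie in $X'(b,j)$. Hence $D'\cap M'_{X'(b,j)}$ solves $\mathcal F_{t-1}(X'(b,j))$. Applying the induction hypothesis and summing over $j$, we get
$$\sum_j\mathrm I\big(D';M'_{X'(b,j)}\big)\ge N^{-2^{-(t-1)}}\,\mathrm H(V')\qquad\text{for every }b.$$
By Theorem 4, the average of the left side over $b$ is at most $\mu^2\,\mathrm H(V')$. Thus $\mu\ge N^{-2^{-t}}$, and the claim follows.

The claim gives the first inequality of (ii). The second follows from $\exp(-z)\ge1-z$. ∎

*Remark 10.* For $p=2$ and fixed $t$, the exponent in (ii) is best possible. This follows from a construction of small Kakeya-type sets, compare [2, 14].

Let $X=\mathbb F_2^r$ with $2^t\mid r$, and divide the coordinates into $2^t$ equal blocks. In odd characteristic, let $D$ be spanned by the characters $\chi_a(y)=(-1)^{\langle a,y\rangle}$ for which $a$ vanishes on some block. Then $\mathrm H(D)\le2^tN^{1-2^{-t}}$. Given $B=\operatorname{span}(b_1,\dots,b_t)$, choose $a$ that agrees with the $i$-th element of $B$ on the $i$-th block. The function $y\mapsto\sum_{b\in B}\chi_{a+b}(y-x)$ lies in $D$ and has support exactly $Y\cup\{x\}$. So $D$ is a solution.

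**Applications.** Theorem 8 with $j=k$ shows that $\beta_{\mathbb F}$ is multiplicative under lexicographic products. Together with Theorem 6, this closes the gap between the capacity bounds in the main network theorem of [17].

**Corollary 11.** *Let $\mathcal N$ be $\mathcal N_{\mathcal A_n}$ or $\mathcal N_{\mathcal B_n}$. The linear capacity of $\mathcal N^{\bullet k}[(n+2)^k]$ over a finite field $\mathbb F$ is exactly $\big((n+2)/\beta_{\mathbb F}(\mathcal N)\big)^k$, with $\beta_{\mathbb F}(\mathcal N)$ given by Theorem 6.*

For $n=2$, the capacity in the unfavorable characteristics is $(12/13)^k$. To answer the question of the introduction, we keep the same sources and lower the threshold.

**Theorem 12.** *Let $P$ be a finite or co-finite set of primes. There are $c>0$ and a sequence of index coding networks $\mathcal G$, with $N\to\infty$ sources, all of them demanded, such that for every finite field $\mathbb F$,*
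$$\beta_{\mathbb F}(\mathcal G)\le N^{1-c}\ \text{ if }\operatorname{char}\mathbb F\in P,\qquad\beta_{\mathbb F}(\mathcal G)\ge N-N^{1-c}\ \text{ if }\operatorname{char}\mathbb F\notin P.$$
*For a suitable $m\le N^{1-c}$, the network $\mathcal G[m]$ is linearly solvable over $\mathbb F$ if and only if $\operatorname{char}\mathbb F\in P$. Outside $P$, its linear capacity is at most $(1-N^{-c})^{-1}$ times its routing capacity.*

*Proof.* If $P$ is empty, give each source a receiver that knows nothing. If $P$ contains all primes, give each source a receiver that knows all the other sources. In both cases take $m=1$ and $c=1/2$.

Otherwise, if $P$ is finite, let $n=\prod_{p\in P}p$ and $\mathcal N=\mathcal N_{\mathcal A_n}$. If $P$ is co-finite, let $n=\prod_{p\notin P}p$ and $\mathcal N=\mathcal N_{\mathcal B_n}$. Put
$$\alpha=\frac{n+2}{2n+3},\qquad\eta=\frac1{2(n+1)(2n+3)},\qquad c=\frac{2\eta^2}{\ln(2n+3)}.$$
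By Theorem 6, $\rho_{\mathbb F}(\mathcal N)=\alpha$ in the characteristics of $P$, and $\rho_{\mathbb F}(\mathcal N)\ge\alpha+2\eta$ in all others.

Let $\mathcal G$ be the threshold product of $k$ copies of $\mathcal N$, with $j=\lceil(\alpha+\eta)k\rceil$. It has $N=(2n+3)^k$ sources, and all are demanded because $j\le k$.

By Hoeffding's inequality [13], a sum of $k$ independent $\{0,1\}$-valued variables deviates from its mean by at least $\eta k$, in a given direction, with probability at most $\exp(-2\eta^2k)=N^{-c}$. Theorem 8 therefore gives $\rho_{\mathbb F}(\mathcal G)\le N^{-c}$ in $P$, and $\rho_{\mathbb F}(\mathcal G)\ge1-N^{-c}$ outside $P$.

In the characteristics of $P$, the rate of $\mathcal G$ has a common value $m$, and it is attained by a scalar code. So $m$ is an integer, and $\mathcal G[m]$ is linearly solvable there. For large $k$ we have $m\le N^{1-c}<N-N^{1-c}$, so it is not linearly solvable elsewhere. Finally, the ratio of its linear capacity to its routing capacity is $1/\rho_{\mathbb F}(\mathcal G)$. ∎

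Next we impose the demands of two characteristics at once, as in [9, 15].

**Theorem 13.** *Let $N\ge3$, $t\ge1$ and $r=\lceil\log_2N\rceil$. There is an index coding network with $N$ sources such that*
$$\beta\le3\binom{r+2t}{r},\qquad\beta_{\mathbb F}\ge N^{1-2^{-t}}\quad\text{for every finite field }\mathbb F.$$
*In particular, for all large $N$, each of the following holds for some network with $N$ sources.*

*(i) $\beta\le\exp(O((\log\log N)^2))$, and $\beta_{\mathbb F}\ge N-N/\ln N$ for every finite field.*

*(ii) $\beta\le N^\varepsilon$, and $\beta_{\mathbb F}\ge N-N^{1-\delta}$ for every finite field. Here $\varepsilon>0$ is any fixed number and $\delta=\delta(\varepsilon)>0$.*

*Proof.* Identify the sources both with a set $X_2\subseteq\mathbb F_2^r$ and with a set $X_3\subseteq\mathbb F_3^r$. Take all the receivers of $\mathcal F_t(X_2)$ and of $\mathcal F_t(X_3)$. Every characteristic differs from $2$ or from $3$, so Theorem 9(ii) gives the lower bound.

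For the upper bound, let the messages be single bits. Broadcast the binary code of Theorem 9(i). Then read the same bits as elements of $\{0,1\}\subseteq\mathbb F_3$, and broadcast the ternary code, using two bits per symbol. The total length is at most $\binom{r+t}{r}+2\binom{r+2t}{r}$.

For (i), take $t=\lceil2\log_2\ln N\rceil$. Then $2^{-t}N\ln N\le N/\ln N$, and $\binom{r+2t}{r}\le(r+1)^{2t}$.

For (ii), we record an estimate for any fixed prime $p$. Take $t=\lceil2\delta\log_2N\rceil$ and put $\gamma=2(p-1)\delta$. The bound $\binom{r+a}{a}\le(3(r+a)/a)^a$ gives
$$\binom{r+(p-1)t}{r}\le N^{\gamma\log_2(3+3/\gamma)+o(1)}.$$
The exponent $\gamma\log_2(3+3/\gamma)$ tends to $0$ with $\delta$. So for small $\delta$ and large $N$,
$$3\binom{r+(p-1)t}{r}\le N^\varepsilon,\qquad2^{-t}N\ln N\le N^{1-\delta}.\tag{2.3}$$
The case $p=3$ proves (ii). ∎

For finite sets of primes, the same networks improve the upper bound of Theorem 12.

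**Corollary 14.** *Let $P$ be a non-empty finite set of primes and let $\varepsilon>0$. There are $\delta>0$ and index coding networks with $N\to\infty$ sources such that, for every finite field $\mathbb F$,*
$$\beta_{\mathbb F}\le N^{1-1/|P|+\varepsilon}\ \text{ if }\operatorname{char}\mathbb F\in P,\qquad\beta_{\mathbb F}\ge N-N^{1-\delta}\ \text{ if }\operatorname{char}\mathbb F\notin P.$$

*Proof.* By Theorem 9 and (2.3), there is $\delta_0>0$ with the following property. For each $p\in P$ and all large $N_0$, some network with $N_0$ sources has $\rho_{\mathbb F}\le N_0^{\varepsilon-1}$ in characteristic $p$, and $\rho_{\mathbb F}\ge1-N_0^{-\delta_0}$ in every other characteristic.

The lexicographic product of these networks has $N=N_0^{|P|}$ sources. By Theorem 8, it has $\rho_{\mathbb F}\le N_0^{\varepsilon-1}$ in $P$, and $\rho_{\mathbb F}\ge1-|P|N_0^{-\delta_0}$ outside $P$. Any positive $\delta<\delta_0/|P|$ works. ∎

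Some saving over routing always survives a change of characteristic, as the acyclic-set bound of [5] shows.

**Proposition 15.** *Every index coding network with $N$ sources satisfies, over every finite field,*
$$\beta_{\mathbb F}\le N-\Big\lfloor\frac N{\lfloor\beta\rfloor+1}\Big\rfloor.$$

*Proof.* Call a non-empty set $Z\subseteq S$ a *stopping set* if every receiver that demands a source of $Z$ knows a source of $Z$.

Suppose that $T\subseteq S$ contains no stopping set. If $T$ is non-empty, some $s\in T$ can be decoded from the broadcast and the messages outside $T$. Repeating the argument with $T-s$, we decode all of $T$. Hence $\beta\ge|T|$.

It follows that any $\lfloor\beta\rfloor+1$ sources contain a stopping set. So there are $\lfloor N/(\lfloor\beta\rfloor+1)\rfloor$ disjoint stopping sets. For each such set $Z$, broadcast the $|Z|-1$ differences between one of its messages and the others. Broadcast the remaining messages uncoded. Every receiver can decode, and one transmission is saved for each $Z$. ∎

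Thus $\delta\le\varepsilon$ is necessary in Theorem 13(ii), and in Corollary 14 when $|P|=1$.

*Remark 16.* The networks of Theorem 12 have polynomially many receivers, and those of Theorem 13 have $N^{O(t)}$. Several receivers per source are necessary for the polynomial bounds above. With one receiver per source, Seymour's theorem on fractional cycle packing gives $N-\beta_{\mathbb F}=\Omega\big((N-\beta)/(\log N\log\log N)\big)$ over every field [8, 18].

We do not know whether networks with one receiver per source can have $\beta=o(N)$ and $\beta_{\mathbb F}=N-o(N)$ for all finite fields. We also do not know whether the upper bound in Theorem 12 can be lowered to $N^\varepsilon$ for every finite or co-finite $P$, while keeping the lower bound $N-o(N)$.
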